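# Event-Triggered Parameterized Control Approaches the Minimum Data Rate for Invariance of Strongly Accessible Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much communication is needed by event-triggered parameterized control (ETPC), in which the actuator only forms linear combinations of stored waveforms. The task is to keep a nonlinear plant in a bounded open set, under sufficiently small additive disturbances, over a clocked digital channel. Let $R^*$ be the infimum of the bit rates at which any scheme can do this, even one whose actuator has memory and a plant model. We assume that the plant is $C^1$ and that inputs with controllable linearization are dense, as they are for strongly accessible analytic plants. We prove that, with large packets, ETPC with one bit per coefficient achieves every rate $R>R^*$. The basis is drawn at random without reference to the plant. With probability one, the same bases serve all polynomial plants that satisfy the assumption and have $R^*<R$. If the plant is also controllable inside the safe set, we show that $R^*$ equals the slowest rate at which volume escapes under a single open-loop input. An example shows that the density assumption cannot be dropped.

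## I. INTRODUCTION

In ETPC, proposed for nonlinear plants by Rajan and Tallapragada [1], a packet lists coefficients and the actuator applies the corresponding combination of basis functions. Two advantages motivate the method: the whole payload of a packet can be used, and the actuator needs no model of the plant. These advantages appear to conflict. An actuator with a model can decode a message in any way that suits the plant, while a fixed linear combination is a much more rigid code. We show that, for a large class of nonlinear plants, this rigidity costs nothing in the limit of large packets and small disturbances.

### A. Literature Review

Generalized holds go back to Kabamba [2]. Reference [1] proves ultimate boundedness and excludes Zeno behavior for ETPC with real coefficients. It supports the communication savings by simulation, and leaves quantization and the choice of basis open. Model-based event-triggered control [3] instead places a copy of the plant at the actuator. Event times themselves carry information [4], so a fair comparison must count them.

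For linear plants, the data-rate theorem gives the least rate of an unrestricted scheme [5]. Its nonlinear counterparts are topological feedback entropy [6] and invariance entropy [7], [8]. The decoders that achieve these limits run a model or store a table of signals designed for the plant. Recent work learns such tables [9]. Escape rates give lower bounds on invariance entropy [8]. An exact formula is known for uniformly hyperbolic control sets [10], and bounds near chaotic hyperbolic sets appear in [11]. We know of no earlier result that attains the limit for general nonlinear plants with a linear decoder.

Our theorem is analogous to Elias's theorem that random linear codes achieve capacity [12]. Lemma 6 refines the classical doubling argument for coverings and random subset sums [13], [14]. Lemma 5 is a finite version of the decomposition into invariant control sets [15].

### B. Contributions

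For $C^1$ plants satisfying the accessibility assumption (A2) below, we obtain the following.

- A linear actuator with binary coefficients, which remembers only the last packet, achieves every rate $R>R^*$ for large packets and small disturbances (Theorem 7). No hyperbolicity, equilibrium or affine dependence on the input is assumed.
- The basis depends only on the packet size, $R$ and the number of inputs. One random draw serves any prescribed countable union of finite-dimensional spaces of plants. The packet size required depends on the plant.
- The event-triggering rule keeps the plant safe up to a disturbance level that does not depend on the packet size.
- If $R^*<\infty$, the least packet rate with $P$-bit packets is $(R^*+o(1))/P$, both for ETPC and for unrestricted schemes (Corollary 8).
- For plants that are controllable inside the safe set, the escape-rate lower bound is exact (Theorem 9).

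### C. Notation

We use the maximum norm $\|\cdot\|$, and $\mathbb B(x,\mu)$ is the closed cube with center $x$ and radius $\mu$. For a cube $B$, the concentric cube of half the radius is $\frac12B$. Lebesgue measure is $\operatorname{vol}$, and normalized measure on a torus is $|\cdot|$. A step function is *rational* if its breakpoints and values are rational. An open or closed set is *rational* if it is a finite union of open or closed cubes, respectively, with rational vertices.

## II. PROBLEM SETUP

### System Dynamics and Control Law

The plant is
$$\dot x=f(x,u)+d,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
We are given a bounded open safe set $Q\subset\mathbb R^n$, a nonempty compact set $K\subset Q$ of initial states, and an open set $U\subset\mathbb R^m$, possibly $\mathbb R^m$ itself. An *input* is a measurable function with values in a compact subset of $U$. The undisturbed solution from $x$ is $\hat x(t;x,u)$.

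The network has a clock, whose period is the unit of time. At integer event times $0=t_0<t_1<\cdots$ the controller sends $P$ bits, and the actuator applies
$$u(t_k+\tau)=\sum_{j=1}^{P}a_j(k)\,\phi_j(\tau),\qquad a(k)\in\{0,1\}^P,\quad 0\le\tau<t_{k+1}-t_k. \tag{2}$$
The waveforms $\phi_j$ take values in $\mathbb R^m$.

### Assumptions

An input on $[0,\tau]$ is *regular from $x$* if the linearization along $\hat x(\cdot;x,u)$ is controllable. Equivalently, the derivative of $\hat x(\tau;x,u)$ with respect to $u$ is onto. Regularity on a subinterval implies regularity on the whole interval.

- **(A1)** $f$ is $C^1$ on $\mathbb R^n\times\mathbb R^m$.
- **(A2)** If a step input on $[0,1]$ keeps the undisturbed solution from $x$ in $Q$, then it is a uniform limit of inputs that are regular from $x$.
- **(A3)** $d$ is measurable and $\|d(t)\|\le D$.

For analytic systems satisfying the strong accessibility rank condition, generic smooth inputs are regular [16]. Applying this to the first piece of a step input gives (A2). Both examples of [1] satisfy (A2), as shown in Section IV.

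### Objective

We compare (2) with arbitrary *schemes*. At each integer time $k$, the controller of a scheme sends a symbol, possibly silence, that depends on $x|_{[0,k]}$. The input on $[k,k+1)$ is any function of all symbols sent up to time $k$. Its values lie in a compact subset of $U$ fixed for the scheme.

A scheme, together with a bound $D>0$, is *safe* if every run with $x(0)\in K$ and $\|d\|\le D$ stays in $Q$ forever. Let $H_k$ be the set of symbol strings that occur at times $0,\dots,k-1$ in these runs. Define
$$\text{rate}=\limsup_{k\to\infty}\frac{\log_2\#H_k}{k},\qquad R^*=\inf\{\text{rates of safe schemes}\}. \tag{3}$$
This count includes timing information. Our objective is to achieve every rate above $R^*$ with (2), using waveforms chosen without knowledge of $f$, $K$, $Q$ or $U$.

## III. DESIGN AND ANALYSIS OF THE EVENT-TRIGGERED CONTROLLER

We describe the basis and the trigger first. The analysis then shows that suitable coefficients exist.

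### A. Control Law

Fix $R>0$. For large $P$, let $\ell$ be the largest factorial not exceeding $\log_2P$, and put
$$L=\ell\lceil\sqrt P\rceil,\qquad M=\Big\lceil\frac{P}{RL}\Big\rceil,\qquad T=ML\ge\frac PR,\qquad N=m\ell^2 .$$
Every fixed positive integer divides $\ell$ and $L$ once $P$ is large.

Divide $[0,T)$ into $M$ *blocks* of length $L$. The first $\ell$ time units of a block are its *lead-in*. We identify $\mathbb R^N$ with the step functions on $[0,\ell)$ whose breakpoints lie in $\ell^{-1}\mathbb Z$. We also identify $\Omega=[-\ell,\ell)^N$ with the torus $\mathbb R^N/2\ell\mathbb Z^N$.

The integer multiples $k\psi$ of a waveform $\psi$ with $|k|\le k_0$ are subset sums of $O(\log k_0)$ waveforms $\pm2^j\psi$. Using this fact, we form the basis from three groups.

1. *Carrier waveforms.* Their subset sums include every $L$-periodic step function with breakpoints in $\ell^{-1}\mathbb Z$ and entries in $\ell^{-1}\mathbb Z\cap[-\ell,\ell]$. This takes $O(L\ell\log\ell)=o(P)$ waveforms.
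2. *Random waveforms.* Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $\Omega$. For each block and each $j$, one waveform equals $\theta_j$ on that block's lead-in and vanishes elsewhere.
3. *Reduction waveforms.* For each block, their subset sums include every vector of $2\ell\{-P,\dots,P\}^N$, placed on its lead-in. This takes $O(N\log P)=o(L)$ waveforms per block.

Take $J$ as large as a total of $P$ waveforms allows, and set any remaining waveforms to zero. Then
$$J=(R-o(1))L. \tag{4}$$
Let $\Sigma\subset\Omega$ be the set of subset sums of $\theta_1,\dots,\theta_J$, reduced modulo $2\ell\mathbb Z^N$.

**Remark 1** *(Signals available in one packet).* The third group performs the reduction. A packet can therefore place a separately chosen element of $\Sigma$ on each lead-in, and one common carrier signal on the rest of every block. The controller chooses all the bits, and the actuator only adds waveforms. •

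### B. Event-Triggering Rule

At time $t_k$ the controller sends $a(k)=\mathbf a(x(t_k))$, for a map $\mathbf a$ constructed below. Let $\hat x$ be the undisturbed solution from $x(t_k)$ under that packet. For a threshold $\delta>0$ and a positive integer $s$ dividing $T$, set
$$t_{k+1}=\min\big\{t\in\{t_k+s,\,t_k+2s,\dots\}:\ \|x(t)-\hat x(t)\|\ge\delta\ \text{ or }\ t=t_k+T\big\}. \tag{5}$$

**Remark 2** *(Computation at the controller).* The controller knows the plant and searches $\Sigma$ once per block. We do not claim that this search can be done efficiently. •

### C. Analysis of the Event-Triggered Control System

The idea is as follows. A scheme of rate below $r$ uses at most about $2^{rL}$ signals in time $L$. One of them must therefore serve a set of states of volume about $2^{-rL}$ or more. We use that single signal as the carrier, and use each lead-in to aim at the set that it serves.

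Given a compact $C\subset Q$ and a positive integer $s$, call a time interval of length $s$ a *stage*. For $0<\mu\le1$, an input lasting $k$ stages is *$\mu$-admissible from $x$* if
$$\|u(t)\|\le1/\mu,\qquad \mathbb B(u(t),\mu)\subset U,\qquad \mathbb B(\hat x(t),\mu)\subset Q,\qquad \mathbb B(\hat x(js),\mu)\subset C \tag{6}$$
for all $t\in[0,ks]$ and $j=1,\dots,k$. It is *admissible* if this holds for some $\mu$. Concatenation preserves $\mu$-admissibility.

We use two standard continuity facts. First, let $u$ be $\mu$-admissible from $x$ on $[0,\tau]$, and let $x'$ solve (1) with input $u'$. Put $\Delta=\|x'(0)-x\|+\|u'-u\|_\infty+D$. Gronwall's inequality gives
$$\|x'(t)-\hat x(t)\|\le e^{\Lambda t}\Delta\ \text{ on }[0,\tau],\qquad\text{provided } e^{\Lambda\tau}\Delta\le\mu/2. \tag{7}$$
Here $\Lambda\ge1$ is a Lipschitz constant of $f$ on a bounded set determined by $Q$ and $\mu$. The pair $(x',u')$ then satisfies (6) with $\mu/2$.

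Second, every input is an $L^1$ limit of rational step inputs with values in a fixed compact subset of $U$. Solutions and controllability Gramians converge along such sequences, locally uniformly in the initial state. Admissibility and regularity therefore survive approximation by rational step inputs.

**Lemma 3.** *Let (A1) hold and $r>R^*$. There are $s$, $\mu$, a compact $C$ with $K\subset C\subset Q$ and nonempty interior, and a set $\mathcal V$ of at most $2^{rs}$ rational step inputs on $[0,s]$, such that from each $x\in C$ some $v\in\mathcal V$ is $\mu$-admissible. After shrinking $Q$ and $U$, the sets $Q$, $U$, $C$ can be taken rational.*

*Proof.* Take a safe scheme of rate below $r$, with disturbance bound $D$. Let $S_k\subset Q$ be the set of states that its runs reach at time $k$. For $k\ge1$, let $Y_k\subset S_k$ be the states reached by runs with $d=0$ on $[k-1,k]$.

Consider such a run. Its input on $[k-1,k)$ is already fixed at time $k-1$. For small $\zeta$, the path $x(t)+(t-k+1)\zeta$ solves (1) on that interval, with the same input and a disturbance of size $O(\|\zeta\|)$. The constant is the same for all runs. Hence there is $\rho>0$ such that $\mathbb B(y,\rho)\subset S_k$ for all $k\ge1$ and $y\in Y_k$.

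The bounded set $Y=\bigcup_kY_k$ contains a finite $\rho/2$-net, which lies in $\bigcup_{k\le k_0}Y_k$ for some $k_0$. Let $C$ be the union of $K$ and the cubes of radius $\rho$ about the net points. Then
$$Y\subset\operatorname{int}C,\qquad C\subset S_0\cup\dots\cup S_{k_0}.$$

Given $x\in C$, take a run that reaches $x$ at a time $k\le k_0$, and continue it with $d=0$ for $s$ time units. It stays in $Q$ and ends in $Y$. The number of inputs used in these continuations is at most $\sum_{k\le k_0}\#H_{k+s}$, which is at most $2^{rs}$ for large $s$.

Each such input remains admissible on a neighborhood of the state for which it was chosen. Compactness of $C$ gives a common margin $\mu$, and allows us to replace each input by one rational step input.

By (7), the conclusion extends with margin $\mu/2$ to a neighborhood of $C$, so we can enlarge $C$ to a rational set. The states and input values that occur lie in compact subsets of $Q$ and $U$. Shrink $Q$ and $U$ to rational open sets containing these, and decrease $\mu$. ∎

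Shrinking $Q$ and $U$ preserves (A2) and only strengthens the safety requirement.

**Lemma 4.** *Let (A1) hold. Let $u$ be regular from $x$ on $[0,\tau]$, with solution in $Q$ ending at $y$. There are rational step functions $e_1,\dots,e_n$, an open $W\ni x$, a rational cube $B$ with $y$ in its interior, and $\eta,c>0$ with the following property. For every $x'\in W$ and $\|w\|_\infty\le\eta$, the map*
$$\Psi(\xi)=\hat x\Big(\tau;\,x',\,u+w+\sum_j\xi_je_j\Big),\qquad \xi\in[-1,1]^n,$$
*has image containing $B$, and $\operatorname{vol}\Psi^{-1}(S)\ge c\operatorname{vol}S$ for every Borel $S\subset B$. These inputs and their solutions can be kept arbitrarily close to the original ones.*

*Proof.* Rational step functions are dense in $L^1$. By regularity, $n$ of them make the Jacobian in $\xi$ invertible at $(x',w,\xi)=(x,0,0)$. Multiply them by a small rational number. The end state is $C^1$ in $(x',w,\xi)$, so the implicit function theorem gives $W$, $B$ and $\eta$. The maps $\Psi$ have a common Lipschitz constant, so they enlarge volume by at most a fixed factor. Apply this to $S=\Psi(\Psi^{-1}(S))$. ∎

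We call this family of inputs a *patch from $W$ onto $B$*. The next lemma lets the state return to the same patch in every block, although we assume no controllability in the large.

**Lemma 5.** *Let (A1) and (A2) hold, and take $C$ and $s$ from Lemma 3. There are an integer $q\ge2$, a margin $\mu$, finitely many sets $Z_i\subset C$, and one-stage patches from $W_i$ onto $B_i\subset C$, consisting of $\mu$-admissible inputs and centered at rational step inputs $u_i$, such that:*

*(a) The sets $Z_i$ cover $C$.*

*(b) An admissible input from a point of $B_i$, lasting a multiple of $q$ stages, ends in $Z_i$.*

*(c) Let $z\in Z_i$, and let $k\ge2q$ be a multiple of $q$. Some $\mu$-admissible step input of $k-1$ stages takes $z$ to a point $y$ with $\mathbb B(y,\mu)\subset W_i$. Its breakpoints lie on a rational grid independent of $z$ and $k$.*

*Proof.* By Lemma 3, (A2) and approximation, each $x\in C$ has a one-stage rational step input that is admissible and regular. Lemma 4 and compactness give finitely many patches, with a common margin, whose sets $W_i$ cover $C$.

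For $k\ge1$, write $i\to_kj$ if some admissible input of $k-1$ stages takes some point of $B_i$ into $W_j$. For $k=1$ this means $B_i\cap W_j\ne\emptyset$. Call the point and the input a *witness*. The input can be taken to be a rational step function.

If $i\to_kj$, then every point of $W_i$ can be taken into $W_j$ in $k$ stages: use patch $i$ to reach the witness point, and then follow the witness. Consequently,
$$i\to_kj\ \text{ and }\ j\to_lh\quad\Longrightarrow\quad i\to_{k+l}h .$$
Since the $W_j$ cover $C$, for every $i$ and $k$ there is $j$ with $i\to_kj$.

Let $E_q$ be the set of pairs $(i,j)$ such that $i\to_kj$ for some multiple $k$ of $q$. Choose $q_0$ for which $E=E_{q_0}$ has the fewest elements. Then $E_q=E$ for all multiples $q$ of $q_0$. The relation $E$ is transitive, and every index has a successor. Call $i$ *final* if $(i,j)\in E$ implies $(j,i)\in E$. Since the index set is finite, every index has a final successor, and every final $i$ satisfies $(i,i)\in E$.

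For final $i$, choose a multiple $q_i$ of $q_0$ with $i\to_{q_i}i$. If $(j,i)\in E=E_{q_i}$, then $j\to_ki$ for one multiple $k$ of $q_i$, and hence for all larger multiples. We can therefore fix a multiple $q\ge2$ of $q_0$ such that
$$(j,i)\in E\ \text{ and }\ i\text{ final}\quad\Longrightarrow\quad j\to_qi. \tag{8}$$
The indices in the statement are the final ones, and
$$Z_i=C\cap\bigcup\{W_j:\ j\to_{2q-1}i\}.$$

For (a), take any $j$ and choose $h$ with $j\to_{q-1}h$. Let $i$ be a final successor of $h$. Then (8) gives $j\to_{2q-1}i$.

For (b), suppose the input lasts $k$ stages and ends in $W_j$. Choose $h$ with $j\to_{q-1}h$. Since $i\to_{k+1}j$, we get $i\to_{k+q}h$, so $(i,h)\in E$. As $i$ is final, $(h,i)\in E$. By (8), $j\to_{2q-1}i$.

For (c), use $j\to_{2q-1}i$ once, and then $i\to_qi$ as often as needed. Only finitely many patches and fixed witnesses occur. The end point is the end point of one of these witnesses, which lies in the open set $W_i$. Hence one margin and one grid suffice. ∎

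We will need $\Sigma$ to meet exponentially many sets of arbitrary shape. The probability of missing one of them must therefore be smaller than every exponential.

**Lemma 6.** *For all $\varepsilon,c>0$ there is $b_0$ with the following property. Let $b\ge b_0$, and let $A$ be a Borel subset of a torus of any dimension, with $|A|\ge2^{-b}$. Let $\theta_1,\dots,\theta_J$ be independent and uniform, with $J\ge(1+\varepsilon)b$. Then the probability that no subset sum lies in $A$ is at most $e^{-cb}$.*

*Proof.* We use the sum theorem for the torus [17]: nonempty compact sets satisfy $|F+F'|\ge\min\{1,|F|+|F'|\}$.

We may assume $\varepsilon\le1$ and $J=\lceil(1+\varepsilon)b\rceil\le3b$. Put $X_0=A$ and $X_j=X_{j-1}\cup(X_{j-1}-\theta_j)$. Some subset sum lies in $A$ exactly when $0\in X_J$.

Choose $\sigma\in(0,1)$ with $\log_2(2-\sigma)\ge(1+\varepsilon/3)^{-1}$. Let $\eta=1/k$ for a large integer $k$, and let $\gamma=\sigma\eta^3$. At step $j$, write $X=X_{j-1}$ and $\alpha=|X|$. We define success of the step in three cases. In each, the conditional probability of failure is at most $\eta$.

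*Case 1: $\alpha\le\sigma\eta$.* Success means $|X_j|\ge(2-\sigma)\alpha$. The overlap $|X\cap(X-\theta_j)|$ has mean $\alpha^2$. By Markov's inequality, it exceeds $\sigma\alpha$ with probability at most $\alpha/\sigma\le\eta$.

*Case 2: $\sigma\eta<\alpha<1-\eta$.* Success means $|X_j|\ge\alpha+\gamma$. The function $g(\theta)=|(X-\theta)\setminus X|$ is continuous and subadditive. Its mean is $\alpha(1-\alpha)>k\gamma$. Let $F=\{g\le\gamma\}$. The $k$-fold sum $F+\dots+F$ lies in $\{g\le k\gamma\}$, which has measure less than one. The sum theorem gives $|F|<1/k=\eta$.

*Case 3: $\alpha\ge1-\eta$.* Success means $\theta_j\in X$, which implies $0\in X_j$.

Suppose $0\notin X_J$. Then Case 3 has no successes, Case 1 has at most $(1+\varepsilon/3)b$, and Case 2 has at most $1/\gamma$. For $b\ge3/(\varepsilon\gamma)$, at least $\varepsilon b/3$ steps must fail. A union bound over the sets of failed steps bounds the probability by $2^{3b}\eta^{\varepsilon b/3}$. This is at most $e^{-cb}$ when $k$ is large enough in terms of $\varepsilon$ and $c$. ∎

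We can now prove the main theorem. Let $\mathcal F$ be a countable union of finite-dimensional linear spaces of $C^1$ plants with $m$ inputs. The state dimension may vary between the spaces. For example, $\mathcal F$ may consist of all polynomial plants, or of the multiples of any one $C^1$ plant.

**Theorem 7** *(Every rate above $R^*$ is achieved).* *Fix $\mathcal F$ and $R>0$, and draw the basis of Section III-A for each large $P$. With probability one, the following holds for every $f\in\mathcal F$ and every $(K,Q,U)$ satisfying (A2) and $R^*<R$.*

*There are $s,\delta,\Lambda,P_0$ such that each $P\ge P_0$ has a coefficient map $\mathbf a$ with these properties. For $x(0)\in K$ and under (A3) with $D\le\delta$, the closed loop (1), (2), (5) satisfies*

- *$x(t)\in Q$ and $u(t)\in U$ for all $t\ge0$;*
- *$t_{k+1}-t_k\ge\max\big\{s,\ \min\{T,\ \Lambda^{-1}\ln(\delta/D)\}\big\}$ for all $k$.*

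*In particular, if $D<\delta e^{-\Lambda T}$, then every inter-event time equals $T$ and the rate is at most $P/T\le R$.*

*Proof.* **Step 1: an event of probability one.** A *datum* consists of:

- a ball $\mathcal F_0$ about zero, of integer radius, in one of the spaces forming $\mathcal F$;
- rational sets $Q,U,C$ and a rational cube $B$;
- positive integers $s,c_0$ and rational numbers $\mu'\in(0,1]$, $r'\in(0,R)$;
- a finite set $\mathcal V$ of rational step inputs on $[0,s]$.

There are countably many data. Fix one, and let $P$ be so large that $s$ divides $\ell$. Let $v$ range over the concatenations of $(L-\ell)/s$ elements of $\mathcal V$. For $f\in\mathcal F_0$ and $z\in C$, let $A(f,z,v)$ be the set of $\omega\in\Omega$ such that, for the plant $f$,
$$\omega\text{ followed by }v\text{ is }\mu'\text{-admissible from }z,\qquad\text{and}\qquad \hat x(\ell)\in\tfrac12B .$$
This is a Borel set. Call $(f,z,v)$ *rich* if $|A(f,z,v)|\ge2^{-r'L}$.

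For each $v$, the pairs $(f,z)$ that give rich triples form a bounded subset of a fixed finite-dimensional space. Choose an $e^{-c_0L}$-net inside this subset, with $e^{O(L)}$ points. Over all $v$ this gives $e^{O(L)}$ triples, none depending on the random draw.

By (4) and Lemma 6 with $b=r'L$, the probability that $\Sigma$ misses one of the corresponding sets $A$ is at most $e^{-L}\le e^{-\sqrt P}$ for large $P$. By the Borel–Cantelli lemma, almost surely $\Sigma$ meets all of them for all large $P$. This holds for all data simultaneously. Fix such a draw.

**Step 2: the required triples are rich.** Take $f$ and $(K,Q,U)$ as in the statement, and rational numbers with $R^*<r<r'<R$. Apply Lemmas 3 and 5, with rational $Q,U,C$ and a common rational margin $\mu$. Let $\eta,c$ be constants valid for all the patches. For each $i$, use the datum with $B=B_i$, $\mu'=\mu/2$ and $f\in\mathcal F_0$. The integer $c_0$ is chosen in Step 3.

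Let $P$ be large. Then $qs$ divides $\ell$, we have $\ell\ge2qs$ and $\ell>2/\mu$, and all breakpoints in Lemmas 3–5 lie in $\ell^{-1}\mathbb Z$. The values of the inputs in $\mathcal V$ are allowed carrier values.

By Lemma 3, each point of $\frac12B_i$ has a $\mu$-admissible concatenation $v$. There are at most $2^{rL}$ concatenations. So one of them, $v_i$, is $\mu$-admissible from every point of a Borel set $S\subset\frac12B_i$ with
$$\operatorname{vol}S\ge2^{-rL}\operatorname{vol}(\tfrac12B_i).$$

Fix $z\in Z_i$. Let $\omega_0\in\mathbb R^N$ be the input of Lemma 5(c) on $[0,\ell-s)$, followed by $u_i$. Let $e(\xi)\in\mathbb R^N$ be the perturbation $\sum_j\xi_je_j$ of patch $i$, placed on the last stage of the lead-in. Put
$$\eta_\ell=\min\{\eta,\mu/2\}\,e^{-\Lambda\ell},$$
and let $w\in\mathbb R^N$ satisfy $\|w\|\le\eta_\ell$.

By (7), the input $\omega_0+w$ is $\mu/2$-admissible on $[0,\ell-s]$ and reaches $W_i$ at time $\ell-s$. By Lemma 4, the set of $\xi$ for which $\omega_0+w+e(\xi)$ ends in $S$ has volume at least $c\operatorname{vol}S$. All these inputs belong to $A=A(f,z,v_i)$. Integrating in both orders gives
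$$(2\eta_\ell)^Nc\operatorname{vol}S\le\int_{[-1,1]^n}\int_{\|w\|\le\eta_\ell}\mathbf 1_A\big(\omega_0+w+e(\xi)\big)\,dw\,d\xi\le2^n\operatorname{vol}A .$$
Dividing by $\operatorname{vol}\Omega=(2\ell)^N$ yields $|A|\ge2^{-rL-O(\ell^3)}$, uniformly in $z$. Since $\ell^3=o(L)$, all triples $(f,z,v_i)$ with $z\in Z_i$ are rich for large $P$.

**Step 3: the coefficients.** Let $z\in Z_i$. By Steps 1 and 2, there are $(f',z')$ within $e^{-c_0L}$ of $(f,z)$ and a point $\omega\in\Sigma\cap A(f',z',v_i)$.

While the state is in $Q$, replacing $f'$ by $f$ amounts to a disturbance of size $O(e^{-c_0L})$. Choose $c_0$ larger than the constant in (7) for margin $\mu/2$, taken uniformly over $\mathcal F_0$. For large $P$, estimate (7) shows that $\omega$ followed by $v_i$ is $\mu/4$-admissible from $z$ for the plant $f$, and that $\hat x(\ell)\in B_i$. By Lemma 5(b), the block ends in $Z_i$.

Given $x\in C$, choose $i$ with $x\in Z_i$ and repeat this construction for $M$ blocks. The carrier $v_i$ is the same in every block. By Remark 1, the whole signal is produced by one packet $\mathbf a(x)$. It is $\mu/4$-admissible from $x$ on $[0,T]$, and $\mu$ does not depend on $P$.

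**Step 4: the closed loop.** Now let $\Lambda$ be the constant in (7) for margin $\mu/4$, and put $\delta=\mu e^{-\Lambda s}/16$. Suppose $x(t_k)\in C$.

At the start of each stage before $t_{k+1}$, the error $\|x-\hat x\|$ is below $\delta$. During that stage it is at most $e^{\Lambda s}(\delta+D)\le\mu/8$. So the state stays in $Q$ and ends the stage in $C$. In particular $x(t_{k+1})\in C$. Since $t_{k+1}-t_k\ge s$, induction proves the first assertion.

The error is zero at $t_k$. By (7), it stays below $\delta$ as long as $e^{\Lambda(t-t_k)}D<\delta$. This proves the second assertion. ∎

The *packet rate* of a scheme is the upper limit, as $k\to\infty$, of its worst-case number of packets before time $k$, divided by $k$. Let $\nu_P$ be its infimum over safe schemes with $P$-bit packets. Let $\nu_P^{\mathrm{par}}$ be the same infimum restricted to actuators of the form (2).

**Corollary 8** *(The whole payload is used).* *If (A1) and (A2) hold and $R^*<\infty$, then*
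$$\lim_{P\to\infty}P\,\nu_P^{\mathrm{par}}=\lim_{P\to\infty}P\,\nu_P=R^* .$$

*Proof.* Theorem 7 gives $\limsup P\nu_P^{\mathrm{par}}\le R^*$. Since $\nu_P\le\nu_P^{\mathrm{par}}$, we have $\nu_P\to0$.

For $\nu\le1/2$, at most $2^{k(P\nu+h(\nu))}$ strings of length $k$ contain $\nu k$ or fewer packets, where $h$ is the binary entropy. Hence $R^*\le P\nu_P+h(\nu_P)$ for large $P$. The last term tends to zero. ∎

The same idea identifies $R^*$. For compact $Q'\subset Q$ and $U'\subset U$, and integer $\tau$, let
$$V(\tau)=\sup_{v:[0,\tau]\to U'}\operatorname{vol}\{x:\ \hat x(t;x,v)\in Q'\text{ for }0\le t\le\tau\},\qquad \kappa=\inf_{Q',U'}\ \liminf_{\tau\to\infty}\frac{-\log_2V(\tau)}{\tau}.$$

**Theorem 9** *(The minimum rate is an escape rate).* *Let (A1) and (A2) hold. Suppose that the undisturbed plant can be steered within $Q$ from any point to any point in a positive integer time. Then $R^*=\kappa$.*

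*Proof.* The bound $\kappa\le R^*$ is the usual volume argument [8]. For $r>R^*$, Lemma 3 gives a concatenation of $k$ stages that is $\mu$-admissible from a set of volume at least $2^{-rks}\operatorname{vol}C$. Hence $\kappa\le r$.

Conversely, let $r>\kappa$. Fix $Q'\supset K$ and $U'$ such that $V(\tau)>2^{-r\tau}$ for arbitrarily large $\tau$. For such a $\tau$, take an input $v$ that keeps a set $S\subset Q'$ of volume at least $2^{-r\tau}$ inside $Q'$. Let $C\subset Q$ be a compact neighborhood of $Q'$.

Each $x\in C$ can be joined to each $y\in Q'$ within $Q$ by a regular input of integer duration: apply a regular input for one time unit, using (A2), and then steer to $y$. By Lemma 4, finitely many patches have products $W\times B$ covering $C\times Q'$. They do not depend on $\tau$, and their solutions stay in a fixed compact subset of $Q$.

Choose a patch and $\xi$ uniformly at random, with $w=0$. From each $x\in C$, this input reaches $S$ inside that compact subset with probability at least $c\,2^{-r\tau}$, where $c>0$ is independent of $x$ and $\tau$. Draw $\lceil\tau^22^{r\tau}\rceil$ such inputs independently, and append $v$ to each. A given $x$ is served by none of them with probability at most $e^{-c\tau^2}$.

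For fixed $c_0$, the set $C$ has an $e^{-c_0\tau}$-net of size $e^{O(\tau)}$. So for large $\tau$, some draw serves the whole net. If $c_0$ is large and $D>0$ is small, Gronwall's inequality shows that from every $x\in C$ one of these inputs keeps the disturbed solution in $Q$ and returns it to $C$.

Sending the index of that input whenever the previous one ends gives a safe scheme. Its rate is at most $\tau^{-1}\log_2\lceil\tau^22^{r\tau}\rceil$, which tends to $r$. Thus $R^*\le r$. ∎

**Remark 10** *(Ultimate boundedness).* Suppose, in addition to (A1) and (A2), that $U=\mathbb R^m$ and that the plant has a feedback and a Lyapunov function as in [1]. Let $Q$ be any ball about the origin, and let $K\subset Q$ be a sublevel set with positive level. In one time unit the feedback maps $K$ into its interior. By compactness, finitely many of the resulting signals suffice, so $R^*<\infty$.

Likewise, any compact set of initial states can be steered into $\operatorname{int}K$, at a common integer time, by finitely many rational step inputs. For large $P$ these are carrier signals. One extra packet therefore gives semiglobal ultimate boundedness in $Q$, for small $D$, at any long-run rate above $R^*$. •

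## IV. EXAMPLES

The first two plants are those of [1].

**Example 1** (Controlled Lorenz model). Let
$$\dot x_1=a(x_2-x_1),\qquad \dot x_2=bx_1-x_2-x_1x_3+u,\qquad \dot x_3=x_1x_2-cx_3,$$
with $a=10$, $b=28$ and $c=8/3$. If an input is not regular, there is a nonzero adjoint solution $p$ with $p_2\equiv0$. The adjoint equations then give
$$ap_1=-x_1p_3,\qquad \dot p_1=ap_1-x_2p_3,\qquad \dot p_3=cp_3 .$$
In particular $p_3\ne0$. Differentiating the first identity yields $(2a-c)x_1\equiv0$. Thus $x_1\equiv x_2\equiv0$ and $u=0$ almost everywhere. Every other input is regular, so (A2) holds. Theorem 7 applies to every $(K,Q,U)$ with $R^*<\infty$, however complicated the motion inside $Q$.

**Example 2** (Forced Van der Pol oscillator). Let
$$\dot x_1=x_2,\qquad \dot x_2=(1-x_1^2)x_2-x_1+u,$$
with $U=\mathbb R$ and $Q$ the open Euclidean disc of radius $\rho<1$ about the origin. Every input is regular. Any two points of $Q$ can be joined within $Q$ by braking quickly, moving slowly near $x_2=0$, and accelerating quickly. Waiting at rest makes the duration an integer. So Theorem 9 applies.

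The divergence is $1-x_1^2>1-\rho^2$ on $Q$, which gives $\kappa\ge(1-\rho^2)/\ln2$. For $0<\rho'<\rho$, the constant input $u=\rho'$ makes $(\rho',0)$ a repelling equilibrium. Backward images of small backward-invariant neighborhoods of it give $\kappa\le(1-\rho'^2)/\ln2$. Hence
$$R^*=\frac{1-\rho^2}{\ln2}.$$
By Corollary 8, the best average inter-event time with $P$-bit packets is $(1+o(1))\,P\ln2/(1-\rho^2)$, and ETPC attains it.

**Example 3** (Assumption (A2) cannot be dropped). Let $\mathcal M$ be the suspension, with return time one, of the torus map $F(\vartheta)=(2\vartheta_1+\vartheta_2,\ \vartheta_1+\vartheta_2)$. Write its points as $(\vartheta,\sigma)$ with $\sigma\in[0,1)$. Embed $\mathcal M$ in $\mathbb R^7$, and extend its flow to a smooth compactly supported field $g$ that points into a tubular neighborhood $Q_0$ of $\mathcal M$.

Let $\chi$ be a smooth function supported in $(0,1)$ with integral one. Choose a smooth compactly supported $\psi:\mathbb R^7\to\mathbb R^m$ with $\psi_j=\chi(\sigma)\cos(2\pi j\vartheta_1)$ on $\mathcal M$. Consider
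$$\dot w=g(w),\qquad \dot y=-y+u-\psi(w),$$
with $K=\mathcal M\times\{0\}$, $Q=Q_0\times\{\|y\|<1/12\}$ and $U=\mathbb R^m$.

Let $\Lambda_g$ be a Lipschitz constant of $g$. Every $\tau$ time units, send $w$ with accuracy a small multiple of $e^{-\Lambda_g\tau}$. Let the actuator simulate $w$ and apply $\psi$ of the simulated state. This scheme is safe for small $D$. Letting $\tau\to\infty$ gives $R^*\le7\Lambda_g/\ln2$, independently of $m$.

Now take any safe law (2) whose undisturbed inter-event times are at least an integer $T$. Start at $w=(\vartheta,0)$ and $y=0$, with $d=0$. For $0\le k<T$, safety forces
$$\Big|\int_k^{k+1}u_j\,dt-\cos\big(2\pi j\,(F^k\vartheta)_1\big)\Big|<\frac14 .$$
These $mT$ cosines have distinct frequencies up to sign, so they are orthogonal on the torus, each with mean square $1/2$. The vector of integrals lies in a fixed subspace of dimension at most $P$. Averaging the squared Euclidean distance to that subspace gives $(mT-P)/2\le mT/16$. Therefore $P/T\ge7m/8$. Without (A2), the advantage of a model at the actuator can be arbitrarily large.

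## V. CONCLUSION

Under the accessibility assumption (A2), an actuator that only adds stored waveforms approaches the minimum data rate for keeping a nonlinear plant in a bounded set. The waveforms can be chosen without knowing the plant. For plants controllable inside that set, the minimum rate is an open-loop escape rate.

The results concern large packets, and the optimal rate is guaranteed only for disturbances that are small in terms of the packet size. Open questions include the optimal rate at a fixed disturbance level, efficient computation of the coefficients, and whether one sequence of bases serves all $C^1$ plants satisfying (A2) at every sufficiently large packet size.
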